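# ESCAPE TIMES OF CONSTRAINED STOCHASTIC APPROXIMATIONS WITH I.I.D. EXPONENTIALLY TAILED NOISE, AND THE SHAPE OF THE CONSTRAINT SET

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G\subset R^d$ be a convex body, and let $X_{n+1}=\Pi_G(X_n+\epsilon b(X_n,\xi_n))$ be a projected algorithm with Lipschitz coefficients, in which i.i.d. noise enters affinely. For bounded noise, Dupuis and Kushner found the exponent of the mean escape time from a neighborhood of a stable point. Their formula still makes sense when the noise has only some finite exponential moment. We ask whether it is still correct.

Along any sequence of step sizes for which $\epsilon\xi_0$ obeys a large deviations principle, we obtain large deviations bounds for the algorithm. Under a controllability condition and mild conditions on the neighborhood, we also obtain the escape exponent. The action contains a new term for single large projected steps.

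For additive noise, we then classify the constraint sets. The classical exponent is correct for all admissible drifts, neighborhoods and noise laws if and only if $d\le2$, or $G$ is a finite intersection of balls and half-spaces meeting at non-obtuse angles. For every other convex body there are examples in which the true exponent is smaller by an arbitrarily large factor, and examples in which it does not exist.

## I. Introduction

Let $G\subset R^d$ be compact and convex with non-empty interior $G^\circ$, and let $\Pi_G$ be the nearest point projection onto $G$. Let $\{\xi_n\}$ be i.i.d. with mean zero, and let $\bar b$ and $\sigma$ be Lipschitz. We study the algorithm

$$X^\epsilon_{n+1}=\Pi_G\big(X^\epsilon_n+\epsilon\, b(X^\epsilon_n,\xi_n)\big),\qquad b(x,\xi)=\bar b(x)+\sigma(x)\xi. \tag{1.1}$$

Put $x^\epsilon(t)=X^\epsilon_{\lfloor t/\epsilon\rfloor}$, and write $\Pi_G(x,v)$ for the projection of $v$ onto the tangent cone of $G$ at $x$. For small $\epsilon$, $x^\epsilon(\cdot)$ follows

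$$\dot x=\Pi_G(x,\bar b(x)). \tag{1.2}$$

Let $\theta$ be a stable point of (1.2), and let $\tau^\epsilon_D$ be the time at which $x^\epsilon(\cdot)$ leaves a neighborhood $D$ of $\theta$. For bounded noise, Dupuis and Kushner [1] derived an action functional $S_G$. Under non-degeneracy and regularity conditions, they showed that

$$\lim_{\epsilon\to0}\epsilon\log E_x\tau^\epsilon_D=S_D(\theta), \tag{1.3}$$

where $S_D(\theta)$ is the least action of a continuous path from $\theta$ out of $D$.

The functional $S_G$ is built from the moment generating function of the noise. It is meaningful under Cramér's condition

$$Ee^{c_0|\xi_0|}<\infty\quad\text{for some }c_0>0. \tag{1.4}$$

This condition admits Laplace noise, and also the products of Gaussian variables which drive adaptive filters. Does (1.3) hold under (1.4)?

An essential step in [1], Theorem 3 there, is that projecting after every step and projecting once per short block of steps have nearly the same effect. Under (1.4), a single step can have size of order one with probability $e^{-O(1/\epsilon)}$, so it competes with the continuous escape paths. Such a step acts as a block which is not short.

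For example, suppose that $G\subset R^3$ agrees with $\{x_2\le0,\ x_1+x_2\le0\}$ on a large ball about the origin. Take $x=(-1,0,0)$ and $J=(2,1,1)$. One step with input $J$ lands at $\Pi_G(x+J)=(0,0,1)$. Small steps in the direction $J$ cross the edge at $(0,0,\frac12)$ and never reach that point.

Our results use the conditions (A1)–(A3) of Section II. These consist of the assumptions above, a controllability condition, and conditions on $D$.

Theorems 1 and 2 give the correct action and the correct limit in (1.3), along any sequence of step sizes on which $\epsilon\xi_0$ obeys a large deviations principle. Every sequence has such a subsequence, so all the limit points are described.

Theorem 4 decides when the new exponent is the old one. Call $G$ a **non-obtuse ball polyhedron** if $G=\bigcap_{i\le k}B_i$, where each $B_i$ is a closed ball or half-space with outer unit normal $n_i$, and

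$$\langle n_i(x),n_j(x)\rangle\le0\qquad\text{for } i\ne j,\ x\in G\cap\partial B_i\cap\partial B_j. \tag{1.5}$$

For additive noise ($\sigma$ the identity), the following alternative holds.

* If $d\le2$, or $G$ is a non-obtuse ball polyhedron, then (1.3) holds whenever (A1)–(A3) do.
* For every other $G$, there are data satisfying (A1)–(A3) for which the limit in (1.3) is an arbitrarily small fraction of $S_D(\theta)$. There are also such data for which the limit does not exist.

Boxes, regular simplices, Euclidean balls and half-balls are in the first class. For $d\ge3$, the $\ell^1$ ball, circular cylinders, and all ellipsoids other than balls are in the second.

Large deviations for constrained and unconstrained algorithms have been developed further in [2]–[5]. In the two-sided estimates of that literature known to us, the action is carried by continuous paths. Exit by jumps has been studied for unconstrained systems, for example in [8] and [9].

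For sums of independent variables under (1.4), jump terms in the action go back to Lynch and Sethuraman [6]. Vysotsky [7] presents the later results of Borovkov and Mogulskii, and proves a contraction principle for maps which are continuous in an $M_1$ type topology. Such maps cannot distinguish a jump from a steep ramp. The example above shows that projection can.

The closest geometric result is due to Krejčí and Recupero [10]. In their study of the play operator, they showed that a projected jump always has the *same* effect as the corresponding ramp precisely when the constraint is a non-obtuse polyhedron. The escape problem calls for a weaker property: the jump must land *somewhere on* the path produced by the ramp. Theorem 3 classifies the convex bodies with this property, with no smoothness assumption. This is where balls and all planar sets enter.

Section II gives the definitions. Section III contains a comparison estimate, which leads to the large deviations bounds in Section IV and to the escape time in Section V. Section VI is purely geometric. The alternative is proved in Section VII, and Section VIII collects some remarks.

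## II. Assumptions and the Action Functional

Neighborhoods in $G$ are relative to $G$. The letters $c$ and $C$, when used as constants, are positive and may change from line to line. We use the following conditions.

**(A1)** The $\xi_n$ are i.i.d. in $R^m$, have mean zero, and satisfy (1.4). The functions $\bar b$ and $\sigma$ are Lipschitz on $G$.

**(A2)** For each $x\in G$, the origin is interior to the convex hull of the support of $b(x,\xi_0)$.

**(A3)** The point $\theta$ is asymptotically stable for (1.2). The set $D$ is an open neighborhood of $\theta$, and $\bar D$ lies in the domain of attraction of $\theta$. The set $G\setminus D$ is non-empty and is the closure of its interior.

We recall some standard facts on projected dynamics [14]. Let $N(x)$ be the outer normal cone of $G$ at $x$. For integrable $v(\cdot)$, the equation $\dot\phi=\Pi_G(\phi,v)$ has a unique absolutely continuous solution from each point of $G$. The equation is equivalent to $v-\dot\phi\in N(\phi)$ a.e., and it implies $\langle v,\dot\phi\rangle=|\dot\phi|^2$. Two solutions satisfy

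$$\tfrac{d}{dt}|\phi-\tilde\phi|\le|v-\tilde v|. \tag{2.1}$$

**Jump rates.** Define

$$\Lambda(\alpha)=\log Ee^{\langle\alpha,\xi_0\rangle},\qquad \Lambda^*(u)=\sup_\alpha[\langle\alpha,u\rangle-\Lambda(\alpha)],\qquad \rho(J)=\sup_{\Lambda(\alpha)<\infty}\langle\alpha,J\rangle .$$

We call $I$ the *jump rate* along a sequence $\epsilon\to0$ if, along it, $\epsilon\xi_0$ satisfies the large deviations principle with speed $1/\epsilon$ and rate function $I$. By (1.4), these variables are exponentially tight. Hence every sequence has a subsequence with a jump rate [15, Lemma 4.1.23]. We have

$$c\min(|u|,|u|^2)\le\Lambda^*(u)\le\rho(u),\qquad c_0|J|\le\rho(J)\le I(J). \tag{2.2}$$

The first two inequalities hold because $\Lambda\ge0$ everywhere and $\Lambda(\alpha)\le C|\alpha|^2$ near zero. The third follows from (1.4), and the last from the exponential Chebyshev inequality.

**Paths.** A *path* $\phi$ on $[0,T]$ is specified by an initial point, an integrable control $u(\cdot)$, and finitely many distinct times $t_i\in(0,T]$ with vectors $J_i\in R^m$. It is right continuous, and

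$$\dot\phi=\Pi_G(\phi,b(\phi,u))\ \text{ between the } t_i,\qquad \phi(t_i)=\Pi_G\big(\phi(t_i-)+\sigma(\phi(t_i-))J_i\big).$$

Its *action* is

$$S^I(\phi)=\int_0^T\Lambda^*(u(t))\,dt+\sum_iI(J_i). \tag{2.3}$$

Set

$$W^I_T(x,y)=\lim_{\eta\downarrow0}\ \inf\{S^I(\phi):\phi(0)=x,\ |\phi(T)-y|<\eta\},$$

$$V^I(y)=\inf\{S^I(\phi):\phi(0)=\theta,\ \phi(T)=y,\ T<\infty\},\qquad S^I_D(\theta)=\inf_{G\setminus D}V^I .$$

We omit the superscript $I$ when only paths without jumps are allowed. This gives the quantities of [1]. Indeed, the Legendre transform of $\log Ee^{\langle\alpha,b(x,\xi_0)\rangle}$ is $L(v,x)=\inf\{\Lambda^*(u):b(x,u)=v\}$. By measurable selection, minimizing (2.3) over the controls which produce a given trajectory without jumps yields

$$S_G(T,\phi)=\int_0^T\inf\{L(v,\phi):\Pi_G(\phi,v)=\dot\phi\}\,dt .$$

Clearly $S_D^I(\theta)\le S_D(\theta)$.

## III. Comparison of the Iterates with Paths

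A *run* is a finite string of steps of (1.1), or a piece of a path without jumps. It has a duration $\Delta$, an input $Z$, and a weight $w$:

* For $k$ steps, $\Delta=k\epsilon$, $Z=\epsilon\sum\xi_n$, and $w=\epsilon\sum(1+|\xi_n|)$.
* For a piece of a path, $Z=\int u\,dt$ and $w=\int(1+|u|)\,dt$.

During a run, the state moves by at most $Cw$.

A *leap* with input $Z$ is either one step of (1.1) with $\epsilon\xi_n=Z$, or a jump of a path with $J_i=Z$. In the latter case we allow the jump to be preceded by an interval of length $\epsilon$ on which $u=0$.

The next estimate is of the type used by Moreau [12] and in [1, Theorem 3]. Here the large steps are matched one by one.

**Lemma 1.** *Assume (A1). Let two motions in $G$ each be divided into $K$ consecutive blocks. Suppose that, for each $j$, the $j$th blocks are either both runs of weight at most $w_j\le\delta$, or both leaps with inputs of norm at most $w_j$. Suppose that corresponding durations and inputs differ by at most $\gamma$, where $\gamma\ge\epsilon$, and that $\sum w_j\le M$. Then the distance $a_j$ between the motions after $j$ blocks satisfies*

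$$a_j^2\le C_M(a_0^2+\delta+K\gamma). \tag{3.1}$$

*Proof.* Fix $y\in G$. For a step we have $|\Pi_G(z+v)-y|^2\le|z+v-y|^2$. Along a path we have $\frac d{dt}|\phi-y|^2\le2\langle b(\phi,u),\phi-y\rangle$. Sum or integrate over a run from $x$ to $x'$, and replace the current state by $x$. This gives

$$|x'-y|^2\le|x-y|^2+2\langle\Delta\bar b(x)+\sigma(x)Z,\,x-y\rangle+Cw^2 .$$

For two runs $x\to x'$ and $y\to y'$, apply this estimate to the first two terms on the right of the identity

$$|x'-y'|^2=|x'-y|^2+|y'-x|^2-|x-y|^2-2\langle x'-x,\,y'-y\rangle .$$

We obtain $a_j^2\le(1+Cw_j)a_{j-1}^2+C(w_j^2+\gamma)$.

For two leaps, $a_j\le(1+Cw_j)a_{j-1}+C\gamma$, because $\Pi_G$ is non-expansive. Since $a_j\le\operatorname{diam}G$, it follows that $a_j^2\le(1+Cw_j)^2a_{j-1}^2+C\gamma$.

Now iterate. The product of the multipliers is at most $e^{CM}$, and the sum of $w_j^2$ over the runs is at most $M\delta$. Q.E.D.

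We will also use the following consequence of (1.4):

$$P\Big\{\epsilon\sum_{n<k}(1+|\xi_n|)>w\Big\}\le\exp\big[-(c_0w-Ck\epsilon)/\epsilon\big]. \tag{3.2}$$

## IV. Large Deviations Bounds for $x^\epsilon(\cdot)$

In this section and the next, $\epsilon\to0$ along a sequence with jump rate $I$.

**Theorem 1.** *Assume (A1), and fix $T>0$ and $\eta>0$.*

*(a) Let $s>0$. For small $\epsilon$ and all $x\in G$, the following holds outside an event of $P_x$-probability at most $e^{-(s-\eta)/\epsilon}$. There is a path $\phi$ from $x$ with $S^I(\phi)\le s$ and $\sup_{t\le T}|x^\epsilon(t)-\phi(t)|<\eta$.*

*(b) For each path $\phi$ of finite action there is a $\delta_1>0$ such that, for small $\epsilon$ and $|x-\phi(0)|\le\delta_1$,*

$$P_x\{|x^\epsilon(T)-\phi(T)|<\eta\}\ge e^{-(S^I(\phi)+\eta)/\epsilon}.$$

*(c) Under $P_x$, $x^\epsilon(T)$ satisfies the large deviations principle with speed $1/\epsilon$ and rate function $W_T^I(x,\cdot)$.*

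*Proof. Part 1.* By (3.2), choose $M$ so that the first $\lfloor T/\epsilon\rfloor$ steps have total weight at most $M$, except with probability at most $e^{-s/\epsilon}$. We work on that event. Fix a small $\delta\in(0,1)$.

Divide the steps into blocks from left to right. If the next step has weight greater than $\delta$, make it a leap. Otherwise, take the longest run of weight at most $\delta$. Two consecutive blocks have total weight greater than $\delta$, so there are at most $K=2M/\delta+1$ blocks.

Cover $\{|Z|\le M\}$ by finitely many closed cubes of diameter $\delta^2$. The *record* of the noise lists the positions and types of the blocks and, for each block, a cube $Q$ containing its input. The number of possible records is polynomial in $1/\epsilon$.

To each record associate a path from $x$, as follows.

* On a run of $k$ steps, use a constant control $u$ which minimizes $\Lambda^*$ over $Q/(k\epsilon)$.
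* On a leap, use $u=0$ for time $\epsilon$, and then jump with a $J$ which minimizes $I$ over $Q$.
* After the last block, use $u=0$.

Apply Lemma 1 with $\gamma=\delta^2$, and with $2\delta$ and $3M+1$ in place of $\delta$ and $M$. For small $\epsilon$, the path is uniformly within $C\sqrt\delta$ of $x^\epsilon(\cdot)$. We take $\delta$ so small that this is less than $\eta$.

Since $Q$ is compact and convex, Chebyshev's inequality and the minimax theorem give

$$P\Big\{\epsilon\sum_{n<k}\xi_n\in Q\Big\}\le e^{-k\Lambda^*(u)} .$$

For a leap, $P\{\epsilon\xi_0\in Q\}\le\exp[-(\min(I(J),s)-o(1))/\epsilon]$, uniformly over the finitely many cubes. For a fixed record, these events concern disjoint deterministic sets of indices, so they are independent. Hence a record whose path has action greater than $s$ has probability at most $e^{-(s-o(1))/\epsilon}$. Summing over the records proves (a).

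*Part 2.* Partition $[0,T]$ into intervals of lengths $\Delta_j>0$, with the jump times among the endpoints. Let $Z_j$ and $s_j$ be the integrals of $u$ and $\Lambda^*(u)$ over the $j$th interval. Divide the steps of (1.1) in the same way, setting aside the last step of an interval as a leap when $\phi$ jumps at its end.

By Cramér's theorem [15, Corollary 6.1.6] and Jensen's inequality, the $j$th run has input within $\gamma$ of $Z_j$ with probability at least $e^{-(s_j+o(1))/\epsilon}$.

Put $w_j=C_1(\Delta_j+s_j)$. We can choose $C_1$, independently of the partition, so that two things hold:

* By (2.2), $w_j$ bounds the weight of the $j$th piece of $\phi$.
* By (3.2), for small $\epsilon$ the $j$th run of steps has weight greater than $w_j$ with probability at most $e^{-(s_j+\Delta_j)/\epsilon}$.

Thus we may also require the weight of the run to be at most $w_j$, without changing the lower bound. Each leap has input within $\gamma$ of the corresponding $J_i$ with probability at least $e^{-(I(J_i)+o(1))/\epsilon}$. By independence, all the requirements hold together with probability at least $e^{-(S^I(\phi)+o(1))/\epsilon}$.

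The sum of the $w_j$ does not depend on the partition, and $\max w_j\to0$ as the mesh tends to zero. Choose the mesh small, and then $\gamma$ and $\delta_1$ small. Lemma 1 now gives (b).

*Part 3.* The lower bound in (c) follows from (b). For the upper bound, let $F\subset G$ be closed and let $0<s<\inf_FW_T^I(x,\cdot)$. By compactness, for small $\eta$ no path from $x$ of action at most $s$ ends within $\eta$ of $F$. Apply (a). Q.E.D.

## V. The Escape Time

Recall that $\tau_D^\epsilon=\min\{t:x^\epsilon(t)\notin D\}$. Given Theorem 1, the argument follows the ideas of Freidlin and Wentzell [13].

**Theorem 2.** *Assume (A1)–(A3), and suppose that the solution of (1.2) from $x$ stays in $D$. Then, along a sequence with jump rate $I$,*

$$\epsilon\log E_x\tau_D^\epsilon\to S_D^I(\theta)<\infty,$$

*and $\epsilon\log\tau^\epsilon_D\to S_D^I(\theta)$ in probability.*

*Proof. Part 1.* We need two preliminary facts.

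First, the closure of $\{\Lambda^*<\infty\}$ is the closed convex hull of the support of $\xi_0$. By (A2), for each $z\in G$ there are therefore finitely many $u_l$ with $\Lambda^*(u_l)<\infty$ such that the convex hull of the $b(z,u_l)$ contains a ball about zero. The same $u_l$ serve near $z$. By compactness of $G$ and convexity of $\Lambda^*$, every velocity of norm at most $c$ can be produced at every point of $G$ with $\Lambda^*(u)\le C$.

Moving along segments, we can thus join any $z$ to any $z'$ with action at most $C|z-z'|$. In particular, $V^I$ and $V$ are finite and Lipschitz.

Second, a path of duration $T_0$ and action $s$ satisfies $\int|u|\,dt+\sum|J_i|\le C(s+\sqrt{sT_0})$, by (2.2). By (2.1) and Gronwall's inequality, for given $T_0$ and $\eta$ there is an $s_0>0$ such that

$$S^I(\phi)\le s_0\ \Longrightarrow\ \phi\text{ stays within }\eta\text{ of the solution of (1.2) from }\phi(0)\text{ on }[0,T_0]. \tag{5.1}$$

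With Theorem 1(a), this shows that $x^\epsilon(\cdot)$ follows (1.2) on bounded intervals with probability tending to one, uniformly in the initial point.

*Part 2.* Write $S=S_D^I(\theta)$. By (A3) and the continuity of $V^I$, there is a path from $\theta$ to an interior point of $G\setminus D$ with action less than $S+\eta$. Let $T_1$ be its duration.

The solutions of (1.2) from $\bar D$ converge to $\theta$ uniformly. Part 1 and Theorem 1(b) therefore give a $T_0$ such that, for small $\epsilon$,

$$\inf_{z\in D}P_z\{\tau_D^\epsilon\le T_0+T_1\}\ge\tfrac12e^{-(S+2\eta)/\epsilon}.$$

By the Markov property, $E_x\tau_D^\epsilon\le Ce^{(S+2\eta)/\epsilon}$.

*Part 3.* Take $\eta$ so small that the closed $\eta$-neighborhood $D_\eta$ of $D$ lies in the domain of attraction. Choose $T_0$ so that (1.2) carries $D_\eta$ to within $\eta$ of $\theta$ at time $T_0$. Take $s_0$ from (5.1), an integer $k>S/s_0$, and $T=kT_0$.

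Consider a path on $[0,T]$ with action at most $S$. Suppose that it lies in $D_\eta$ at the times $0,T_0,\dots,(k-1)T_0$, and ends within $\eta$ of $G\setminus D$. One of its $k$ pieces has action less than $s_0$, and so ends within $2\eta$ of $\theta$. By Part 1, the action of the path is at least $S-C\eta$.

For $n\ge\lfloor T/\epsilon\rfloor$, apply Theorem 1(a) to the $\lfloor T/\epsilon\rfloor$ steps which precede time $n\epsilon$. The last paragraph shows that, for small $\epsilon$ and uniformly in such $n$,

$$P_x\{\tau_D^\epsilon=n\epsilon\}\le e^{-(S-C\eta)/\epsilon}.$$

Also $P_x\{\tau^\epsilon_D\le T\}\to0$, by Part 1. Since $\eta$ is arbitrary, summing over $n$ gives $P_x\{\tau^\epsilon_D\le e^{(S-\eta')/\epsilon}\}\to0$ for each $\eta'>0$. Together with Part 2 and Markov's inequality, this proves both assertions. Q.E.D.

## VI. One Projection versus Many

Let $\Phi^J_s(x)$ be the solution at time $s$ of $\dot\phi=\Pi_G(\phi,J)$, $\phi(0)=x$.

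Given a unit vector $e$, call $h(x)=\langle e,x\rangle$ the *height* of $x$, and put $h^*=\max_Gh$. Along $\Phi^e$ we have

$$\dot h=|\dot\phi|^2,\qquad |\dot\phi|\ge(h^*-h)/\operatorname{diam}G .$$

Hence, for $h(x)\le c<h^*$, the flow line from $x$ has exactly one point $g_x(c)$ at height $c$. This point is locally Lipschitz in $c$. By (2.1), it is continuous in $x$ on $\{h(x)<c\}$.

Let $p_x(c)$ be the point of $G\cap\{h=c\}$ nearest to $x$. The point $\Pi_G(x+te)$ minimizes $|z-x|^2-2th(z)$ over $z\in G$, so it equals $p_x(c)$, where $c$ is its height. That height is continuous and nondecreasing in $t$, and tends to $h^*$. Thus each $p_x(c)$ with $h(x)\le c<h^*$ has the form $\Pi_G(x+te)$ with $t\ge0$.

**Theorem 3.** *For a compact convex $G\subset R^d$ with non-empty interior, the following are equivalent.*

*(i) Either $d\le2$, or $G$ is a non-obtuse ball polyhedron.*

*(ii) For all $x\in G$ and $J\in R^d$, there is an $s\in[0,1]$ with $\Pi_G(x+J)=\Phi^J_s(x)$.*

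*(iii) For all unit vectors $e$, all $x\in G^\circ$, and all $c\in(h(x),h^*)$, we have $p_x(c)=g_x(c)$.*

*Proof.* The preceding remarks show that (ii) implies (iii). Parts 1 and 2 prove that (i) implies (ii); the case $d=1$ is included in Part 2. Parts 3–5 prove that (iii) implies (i).

*Part 1. The plane.* Take $e=(0,1)$ and $x=(x_1,x_2)$. We must show that $\Phi^e$ reaches $y=\Pi_G(x+te)$ by time $t$. It suffices to treat $h(y)<h^*$. The remaining case follows by continuity, since the projection stops moving once it reaches height $h^*$.

The claim is clear if $y$ is on the vertical ray from $x$. Otherwise, this ray leaves $G$ at a height $c_1<c=h(y)$. The convex set $G\cap\{h>c_1\}$ lies on one side of the ray, say the right. The left endpoints $a(\cdot)$ of its horizontal sections form a convex nondecreasing function, with $a(c_1)=x_1$ and $y=(a(c),c)$.

Traverse the curve $(a(z),z)$ with $\dot z=1/(1+a'^2)$. Then

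$$e-\dot\phi=\frac{a'}{1+a'^2}\,(-1,a')\in N(\phi),$$

so this motion is the flow. It reaches $y$ at time $c-x_2+\int_{c_1}^ca'^2\,dz$.

On the other hand, $x+te-y=\lambda(-1,k)$ for some $\lambda\ge0$ and $k\ge a'(c-)$. Therefore

$$t=c-x_2+k\,(a(c)-x_1)\ \ge\ c-x_2+\int_{c_1}^ca'^2\,dz .$$

*Part 2. Ball polyhedra.* Write $B_i=\{q_i\le0\}$, with $q_i(x)=\frac12\kappa_i|x|^2+\langle a_i,x\rangle+c_i$ and $\kappa_i\ge0$. Normalize $q_i$ so that $n_i=\nabla q_i=\kappa_ix+a_i$ is a unit vector on $\partial B_i$.

Let $A$ be a set of constraints which are all active at some $x\in G$, and put $\Sigma_A=\bigcap_{i\in A}\partial B_i$. The function $\langle n_i,n_j\rangle-\kappa_iq_j-\kappa_jq_i$ is constant on $R^d$. Hence the Gram matrix $\Gamma_A$ of the $n_i$, $i\in A$, is constant on $\Sigma_A$. By (1.5), its off-diagonal entries are non-positive.

These normals are linearly independent. Indeed, if $\sum\beta_in_i=0$, then $v=\sum\beta_i^+n_i=\sum\beta_i^-n_i$ satisfies $|v|^2\le0$. Pairing $v=0$ with $z-x$, where $z\in G^\circ$, gives $\beta=0$.

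Thus $\Gamma_A$ is positive definite with non-positive off-diagonal entries. Such a matrix (a Stieltjes matrix) has an inverse with non-negative entries. A positivity property of this kind also underlies the comparison of lasso and stagewise paths in [11].

On $\Sigma_A$ define

$$\mu^A=\Gamma_A^{-1}\big(\langle n_i,J\rangle\big)_{i\in A},\qquad v^A=J-\sum_{i\in A}\mu_i^An_i .$$

The field $v^A$ is the component of $J$ tangent to $\Sigma_A$. Along its trajectories, $\frac d{ds}\langle n_i,J\rangle=\kappa_i|v^A|^2\ge0$. Hence $\mu^A$ is nondecreasing.

Start from $x$ with $A$ empty, and follow $v^A$ for as long as the trajectory stays in $G$. If it is about to leave, some $k\notin A$ is active and has $\langle n_k,v^A\rangle\ge0$. With $A'=A\cup\{k\}$, we have at that point

$$\Gamma_{A'}\big(\mu^{A'}-(\mu^A,0)\big)=\big(\langle n_i,v^A\rangle\big)_{i\in A'}\ge0 .$$

So $\mu^{A'}\ge0$, and we continue with $A'$ in place of $A$.

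After finitely many changes we have a trajectory in $G$, defined for all $s\ge0$, with $\dot\phi=J-\sum\mu_in_i(\phi)$ and $\mu_i\ge0$. Once $\mu_i$ has been positive, constraint $i$ remains active. In particular, $\phi(s)=\Phi_s^J(x)$.

Now put

$$\omega(s)=\exp\int_0^s\sum_i\kappa_i\mu_i,\qquad t(s)=\int_0^s\omega,\qquad\lambda_i(s)=\int_0^s\omega\mu_i .$$

Then $\omega=1+\sum\kappa_i\lambda_i$ and $\frac d{ds}(\omega\phi)=\omega\,(J-\sum\mu_ia_i)$. Integration gives

$$x+t(s)J-\phi(s)=\sum_i\lambda_i(s)\,n_i(\phi(s))\in N(\phi(s)).$$

Thus $\phi(s)=\Pi_G(x+t(s)J)$. Since $t(\cdot)$ is continuous, $t(0)=0$ and $t(s)\ge s$, (ii) follows.

*Part 3. Normals are coplanar.* Assume (iii) and $d\ge3$. By continuity, $p_x(c)=g_x(c)$ for all $x\in G$ and $h(x)\le c<h^*$.

Call $y\in\partial G$ *smooth* if it has a unique outer unit normal $n(y)$. Smooth points are dense in $\partial G$, and $n(\cdot)$ is continuous on them [16]. For smooth $y$, put

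$$\ell_y=y+R\,n(y),\qquad\Omega_y=G^\circ+(0,\infty)\,n(y),\qquad U_y=\partial G\cap\Omega_y .$$

The set $U_y$ is the graph of a concave function over the orthogonal projection of $G^\circ$ onto $n(y)^\perp$. So it is connected, it is open in $\partial G$, and it meets $\ell_y$ only at $y$. It contains every smooth $x$ with $\langle n(x),n(y)\rangle>0$.

We claim that, for $z\in\Omega_y\setminus\ell_y$, the point $x'=\Pi_G(z)$ lies in the two-dimensional plane $\mathcal P$ through $z$ and $\ell_y$.

Write $z=x_1+s\,n(y)$, with $x_1\in G^\circ$ and $s>0$. For small $t>0$, the point $x=(x_1-ty)/(1-t)$ lies in $G^\circ\cap\mathcal P$ and not on $\ell_y$. Put $J=y+(s/t)n(y)-x$ and $e=J/|J|$. Then

$$x'=\Pi_G(x+tJ),\qquad y=\Pi_G(x+J).$$

Since $e\ne n(y)$, we have $h(x')\le h(y)<h^*$. Both points are therefore on the flow line from $x$, and $y$ is on the flow line from $x'$. Hence $y=p_{x'}(h(y))=\Pi_G(x'+t'e)$ for some $t'\ge0$. It follows that $x'+t'e\in\ell_y$, and so $x'\in\mathcal P$. This proves the claim.

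Apply the claim to $z=x+\nu$, with $x\in U_y\setminus\{y\}$ and small $\nu\in N(x)$. We obtain

$$x+N(x)\ \text{ lies in the plane through } x\text{ and }\ell_y,\qquad x\in U_y\setminus\{y\}. \tag{6.1}$$

*Part 4. The faces are spherical or flat.* Since $d\ge3$, no two-dimensional plane containing $\ell_y$ contains a neighborhood of $y$ in $\partial G$.

Suppose that some $x\in U_y$ is not smooth. By (6.1), $x+N(x)$ spans a plane $\mathcal P$ which contains $\ell_y$. For smooth $y'$ near $y$, we also have $x\in U_{y'}$, and so $y'\in\mathcal P$. Smooth points are dense, so this contradicts the preceding paragraph.

Thus all points of $U_y$ are smooth. The smooth points therefore form an open subset of $\partial G$, which is a $C^1$ hypersurface.

Near $y$, any two normals have positive inner product. By (6.1), any two of the normal lines there are coplanar, but they do not all lie in one plane. A family of lines with these two properties is either concurrent or parallel. If the lines meet at $o$, then $|x-o|$ is constant on $\partial G$ near $y$. If they are parallel, then $\partial G$ is flat near $y$.

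Consequently, each connected component $F_i$ of the set of smooth points lies in the boundary of a single ball or half-space $B_i$. By convexity, $B_i$ can be taken so that its outer normal $n_i$ agrees with $n$ on $F_i$.

For $y\in F_i$ we have $U_y\subset F_i$. Therefore

$$\langle n_i(y),n_j(y')\rangle\le0\qquad\text{for } y\in\bar F_i,\ y'\in\bar F_j,\ i\ne j. \tag{6.2}$$

By compactness of the unit sphere, there are finitely many components. Hence $\partial G=\bigcup\bar F_i$.

*Part 5. Identification of $G$.* We show that

$$G\subset B_i,\qquad G\cap\partial B_i=\bar F_i. \tag{6.3}$$

For $y\in F_i$, a ray from an interior point in the direction $n(y)$ leaves $G$ through $U_y\subset F_i$. Taking limits, we find that

$$\text{for } x\in G \text{ and } y\in\bar F_i,\ \text{ there is an } s\ge0\text{ with } x+s\,n_i(y)\in\bar F_i. \tag{6.4}$$

For a half-space, this gives (6.3) at once.

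Let $B_i$ be a ball with center $o$ and radius $r$. Take $x\in G\setminus\{o\}$, and put $\nu=(x-o)/|x-o|$. Choose $y\in\bar F_i$ to maximize $\langle n_i(y),\nu\rangle$. Since $F_i$ has more than one point, $n_i(y)\ne-\nu$. By (6.4), there is a $y'\in\bar F_i$ with

$$r\,n_i(y')=|x-o|\,\nu+s\,n_i(y).$$

If $n_i(y)\ne\nu$, then $n_i(y')$ makes a smaller angle with $\nu$ than $n_i(y)$ does, which is impossible. So $n_i(y)=\nu$, and $|x-o|=r-s\le r$. If equality holds, then $x=y\in\bar F_i$. This proves (6.3).

The interior of $\bigcap B_i$ is connected, contains $G^\circ$, and misses $\partial G$. Hence $G=\bigcap B_i$. Finally, (6.2) and (6.3) give (1.5). Q.E.D.

## VII. Validity of the Classical Exponent

**Theorem 4.** *Consider additive noise: $m=d$, and $\sigma$ is the identity.*

*(a) Suppose that $d\le2$, or that $G$ is a non-obtuse ball polyhedron. Under (A1), $x^\epsilon(T)$ satisfies the large deviations principle with rate function $W_T(x,\cdot)$ as $\epsilon\to0$. Under (A1)–(A3), (1.3) holds for every $x$ from which the solution of (1.2) stays in $D$.*

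*(b) Let $G$ be any other convex body, and let $M>1$. There are $\bar b$, $\theta$, $D$ and two noise laws with smooth positive densities, each satisfying (A1)–(A3) with $0<S_D(\theta)<\infty$, such that the following hold. The first law is log-concave, and for it*

$$\lim_{\epsilon\to0}\epsilon\log E_\theta\tau_D^\epsilon\ \text{ exists and is at most }\ S_D(\theta)/M .$$

*For the second law,*

$$\liminf_{\epsilon\to0}\epsilon\log E_\theta\tau^\epsilon_D\le S_D(\theta)/M,\qquad\limsup_{\epsilon\to0}\epsilon\log E_\theta\tau^\epsilon_D=S_D(\theta).$$

*In each case, $S_D(\theta)$ is computed from the law in question.*

*Proof. Part 1. Proof of (a).* Let $I$ be any jump rate, and let $\phi$ be a path of finite action. By Theorem 3, $\phi(t_i)=\Phi^{J_i}_{s_i}(\phi(t_i-))$ with $s_i\in[0,1]$.

Delete each jump, and on $[t_i-\Delta,t_i]$ replace the control by $s_iJ_i/\Delta$. By (2.2), the cost of this interval is

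$$\Delta\Lambda^*(s_iJ_i/\Delta)\le\rho(s_iJ_i)\le I(J_i).$$

So the action does not increase. The drift contributes only $O(\Delta)$ on these intervals. By (2.1) and Gronwall's inequality, the endpoint of the new path tends to $\phi(T)$ as $\Delta\to0$.

Thus $W_T^I=W_T$. Under (A2), $V$ is continuous, so also $V^I=V$. The limits in Theorems 1(c) and 2 therefore do not depend on $I$. Since every sequence has a subsequence with a jump rate, (a) follows.

*Part 2. The drift and the domain for (b).* The idea is to make the drift hold continuous paths close to one flow line, which a single projected step can leave.

By Theorem 3, there are $\theta\in G^\circ$, a unit vector $e$, and a height $c\in(h_0,h^*)$, where $h_0=h(\theta)$, such that

$$y=p_\theta(c)\ne g_\theta(c).$$

Write $y=\Pi_G(\theta+t_0e)$. Choose $h_+\in(c,h^*)$, and choose $h_-<h_0$ with $\theta+(h_--h_0)e\in G$. Define a Lipschitz curve $g$ in $G$ by

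$$g(z)=\theta+(z-h_0)e\ \text{ on }[h_-,h_0],\qquad g(z)=g_\theta(z)\ \text{ on }[h_0,h_+].$$

For a.e. $z$, $g'(z)$ is a positive multiple of $e-\nu$, with $\nu\in N(g(z))$. Hence

$$\langle g'(z),x-g(z)\rangle\ge0\qquad\text{for } x\in G \text{ with } h(x)=z. \tag{7.1}$$

Let $B$ be a closed ball about $y$. Take it so small that, on $B\cap G$, the height lies in $(h_0,(c+h_+)/2)$ and $|x-g(h(x))|\ge\delta_0>0$. Put $D=G\setminus B$.

Let $\hat h(x)$ be the point of $[h_-,h_+]$ nearest to $h(x)$. For small $r>0$, set

$$\bar b(x)=g(\hat h(x))-x+r(\theta-x).$$

This field is Lipschitz and belongs to the tangent cone at each point, so (1.2) reduces to $\dot x=\bar b(x)$. Along its solutions, $|h-h_0|$ decays at rate at least $r$, and

$$\tfrac d{dt}|x-\theta|\le-|x-\theta|+C|h-h_0| .$$

Thus $\theta$ is asymptotically stable and attracts all of $G$, and (A3) holds. The constants below do not depend on $r$.

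*Part 3. The noise.* Put $\kappa=r^2$ and

$$\xi_0=\kappa(\zeta-1)e+\kappa^2\chi .$$

Here $\chi$ is a standard Gaussian vector. The variable $\zeta\ge0$ is independent of $\chi$, and has mean one and a finite exponential moment. Then $\xi_0$ has a smooth positive density, and (A1) and (A2) hold.

If $\langle\alpha,e\rangle\le0$ and $|\alpha|\le\kappa^{-2}$, then $\Lambda(\alpha)\le\kappa|\alpha|+\kappa^4|\alpha|^2/2\le2/\kappa$. Taking the supremum over these $\alpha$ in the definition of $\Lambda^*$ gives

$$\operatorname{dist}\big(u,[0,\infty)e\big)\le2\kappa+\kappa^2\Lambda^*(u). \tag{7.2}$$

*Part 4. Continuous escape is expensive.* We claim that, for small $r$ and every such $\zeta$,

$$S_D(\theta)\ge r^{-3}. \tag{7.3}$$

Let $\phi$ be a path from $\theta$ without jumps, of any duration $T$, with action at most $r^{-3}$. By (7.2), its control can be written as

$$u=ae+u',\qquad a\ge0,\qquad|u'|\le2r^2+f,\qquad\int_0^Tf\,dt\le r,$$

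where $f=\kappa^2\Lambda^*(u)$.

Put $z=h(\phi)$. While $z\in[h_-,h_+]$, put $\psi=\phi-g(z)$. Then $\psi\perp e$ and $\bar b(\phi)=-\psi+r(\theta-\phi)$.

The map $\Pi_G(\phi,\cdot)$ is monotone and fixes $\bar b(\phi)$, so $\langle e,\Pi_G(\phi,\bar b+ae)\rangle\ge\langle e,\bar b\rangle$. It is also non-expansive. Therefore

$$\dot z\ \ge\ r(h_0-z)-2r^2-f\ \ge\ -Cr-f. \tag{7.4}$$

In particular, $\dot z\ge-f$ when $h_-\le z\le h_0-2r$. For small $r$, it follows that $z\ge h_0-3r>h_-$ at all times.

Since $\bar b+u-\dot\phi\in N(\phi)$ and $g(z)\in G$, we have $\langle\psi,\dot\phi\rangle\le\langle\psi,\bar b+u\rangle$. Combining this with (7.1) and (7.4), we find that, a.e. while $z\le h_+$,

$$\langle\psi,\dot\psi\rangle=\langle\psi,\dot\phi\rangle-\langle\psi,g'(z)\rangle\dot z\le-|\psi|^2+C|\psi|(r+f).$$

As usual, $g'(z)\dot z$ is read as zero where $\dot z=0$. Hence, if $z\le h_+$ on $[t_1,T]$, then

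$$|\psi(T)|\le e^{-(T-t_1)}|\psi(t_1)|+Cr. \tag{7.5}$$

Suppose that $\phi(T)\in B$. If $z$ never reaches $h_+$, take $t_1=0$, where $\psi=0$. Otherwise, let $t_1$ be the last time at which $z=h_+$. The height then falls by at least $(h_+-c)/2$ on $[t_1,T]$, so (7.4) gives $T-t_1\ge1/(Cr)$.

In either case, (7.5) yields $|\psi(T)|\le Cr$. For small $r$, this contradicts $|\psi(T)|\ge\delta_0$. Thus (7.3) holds.

*Part 5. A single step is cheap.* Fix $r$ so small that (7.3) holds and $t_0r\le1/M$. Note that $\epsilon\xi_0$ and $\epsilon\kappa\zeta e$ are exponentially equivalent at speed $1/\epsilon$.

For the first law, let $\zeta$ be exponentially distributed. Then $\xi_0$ is log-concave. The jump rate exists as $\epsilon\to0$, and $I(te)=t/\kappa$ for $t\ge0$. The path which rests at $\theta$ and then jumps with $J=t_0e$ ends at $y\notin D$. Therefore

$$S^I_D(\theta)\le t_0r^{-2}\le S_D(\theta)/M, \tag{7.6}$$

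and Theorem 2 gives the first assertion.

For the second law, let $P\{\zeta=k!\}=e^{-k!}$ for $k\ge3$. Put the remaining mass at the point of $(0,1)$ which makes $E\zeta=1$.

* Along $\epsilon_k=t_0/(\kappa\,k!)$, the jump rate is $0$ at the origin, $t_0/\kappa$ at $t_0e$, and infinite elsewhere. So (7.6) holds along this sequence.
* Along $\epsilon_k=1/(k!\sqrt k)$, the values $\zeta\le k!$ give $\epsilon_k\zeta\to0$, while $\epsilon_k\log P\{\zeta>k!\}\to-\infty$. So the jump rate is infinite away from the origin, and $S^I_D(\theta)=S_D(\theta)$.

Every limit point of $\epsilon\log E_\theta\tau^\epsilon_D$ has the form $S_D^I(\theta)\le S_D(\theta)$. The second assertion now follows from Theorem 2. Q.E.D.

## VIII. Remarks and Extensions

**8.1. The projected LMS algorithm.** Let $b=\psi_n(y_n-\langle\psi_n,x\rangle)$, where the $(\psi_n,y_n)$ are i.i.d. centered Gaussian vectors with non-singular covariance $R$. This has the form (1.1), with $\xi_n$ the centered pair $(\psi_ny_n,\psi_n\psi_n')$. Conditions (A1) and (A2) hold, although the moment generating function is not finite everywhere.

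By the contraction principle applied to $\sqrt\epsilon\,(\psi_0,y_0)$, the jump rate exists as $\epsilon\to0$. So, under (A3), Theorem 2 gives the escape exponent for every convex body $G$. The jumps are

$$x\mapsto\Pi_G\big(x+p\,(q-\langle p,x\rangle)\big),\qquad\text{at cost }\ \tfrac12\big\langle(p,q),R^{-1}(p,q)\big\rangle .$$

**8.2. Isotropic tails.** Suppose that the noise is additive and that $\rho(J)=c|J|$. Then the conclusions of Theorem 4(a) hold for every $G$. A jump with input $J$ moves the state by at most $|J|$. It can therefore be replaced, at no extra cost, by fast motion along the segment between its endpoints.

**8.3. Scope.** We have treated i.i.d. noise and constant step sizes only, whereas [1] also covers correlated noise and decreasing steps.

The classification concerns additive noise. When $\sigma$ depends on the state, a jump can differ from a fast continuous motion for a second reason: $\sigma$ is frozen during the jump. Theorems 1 and 2 cover that case.

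Finally, the drift and domain in Theorem 4(b) are constructed from $G$. For a particular algorithm, (1.3) may hold even if $G$ is in the second class. Under the assumptions of Theorem 2, it holds exactly when $S^I_D(\theta)=S_D(\theta)$ for every jump rate $I$.
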